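# A SHORT CONVERGENCE PROOF FOR DISTRIBUTED ESTIMATION WITH CORRELATED NOISES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof that the distributed sequential estimator of Weng and Djurić approaches the centralized least squares estimator. It assumes bounded data, observation matrices of full rank with no rank deficient limit point, and a doubly stochastic combining matrix whose powers tend to uniform averaging. The proof subtracts two normal equations and uses the fact that the averages of a null sequence tend to zero. The original statement, read literally, excludes only a rank deficient limit of the whole sequence, and we show by an example that it is false under that reading. We also find what remains true if, in place of the condition on limit points, the smallest eigenvalue $\lambda_t$ of the information matrix diverges. For bounded observations, convergence holds if the centralized estimates are bounded or if $\lambda_t/t^{1/3}\to\infty$, and the exponent is sharp. For Gaussian noise and bounded deterministic observation matrices, it holds with probability 1.

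***Index Terms*—** Consensus, correlated noises, distributed estimation, least squares estimator

## 1. INTRODUCTION

The nodes of a network can estimate a common parameter by averaging their sufficient statistics while new measurements arrive. Schemes of this kind have been studied in [1, 2, 3, 4]. In [5], Weng and Djurić give one for noises that are correlated across nodes. Their main theorem says that, for bounded data, the difference between each node's estimate and the centralized estimate tends to zero. In [6], they show that the ratio of the variances tends to 1. The proof in [5] expands an inverse by the Woodbury identity, diagonalizes the combining matrix, sums geometric series, and applies Weyl's eigenvalue inequality. In this paper, we prove the theorem in a few lines without any of these steps. Its rank assumption has to be read as applying to subsequences, since otherwise the theorem is false. Two further results, which the short proof does not need, treat a weaker assumption.

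Both ingredients of our proof are known. The first is the textbook perturbation bound for a linear system [7, Ch. 7], which we derive in place. A longer perturbation argument, based on differences of inverses, is used in [4] for a scheme with several communication rounds per sample. The second is Cesàro averaging. The closest use of it that we know is in [3], where mean-square consistency is proved for constant observation matrices and independent noises. Here the normalized statistics need not converge, so we average their deviations from the centralized statistics instead.

Sections 2 and 3 recall the model and the algorithm. Section 4 contains the proofs, Section 5 the counterexample, and Section 6 closing remarks.

Our notation is as follows: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm; $\|\cdot\|_F$ is the Frobenius norm; $\lambda_{\min}(A)$ is the smallest eigenvalue of a symmetric matrix $A$; $A\preceq B$ means that $B-A$ is positive semidefinite; $1_N$ is the vector of $N$ ones; $\mathcal N_i$ consists of node $i$ and its neighbors; and full rank means full column rank.

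## 2. PROBLEM FORMULATION

We use the model of [5]. At time $t\ge1$, node $i\in\{1,\dots,N\}$ observes $y_{i,t}=H_{i,t}\theta+w_{i,t}\in\mathbb R^M$, where $\theta\in\mathbb R^L$ is unknown. Stacking over the nodes gives

$$y_t=H_t\theta+w_t. \tag{1}$$

The noise covariance $\Sigma$ is positive definite. By the Markov property of the noise, the blocks of $K=\Sigma^{-1}$ satisfy $K_{j,i}=0$ for $j\notin\mathcal N_i$. The centralized estimate at time $t$ is $f_c=A_t^{-1}C_t$, where

$$A_t=\sum_{s=1}^tH_s^\top KH_s,\qquad C_t=\sum_{s=1}^tH_s^\top Ky_s. \tag{2}$$

We write $\lambda_t=\lambda_{\min}(A_t)$.

## 3. THE ESTIMATION ALGORITHM

Let $Q$ be doubly stochastic, with $Q_{i,j}=0$ for $j\notin\mathcal N_i$. As in [5, Eq. (13)], the entries of its powers are required to satisfy

$$\lim_{k\to\infty}Q^k_{i,j}=1/N\quad\text{for all } i,j. \tag{3}$$

This holds for every irreducible and aperiodic doubly stochastic matrix, by the convergence theorem for finite Markov chains. In particular, it holds for the choice $Q=I-\epsilon\Xi$ of [5], where $\Xi$ is the Laplacian of a connected graph and $0<\epsilon<1/\max_i\deg(i)$. We do not require $Q$ to be symmetric.

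Starting from zero, node $i$ computes

$$D_{i,t}=\sum_{j\in\mathcal N_i}\left(Q_{i,j}D_{j,t-1}+H_{j,t}^\top K_{j,i}H_{i,t}\right), \tag{4}$$

$$x_{i,t}=\sum_{j\in\mathcal N_i}\left(Q_{i,j}x_{j,t-1}+H_{j,t}^\top K_{j,i}y_{i,t}\right). \tag{5}$$

Its estimate is $f_d=D_{i,t}^{-1}x_{i,t}$. We fix $i$ from now on and suppress the time index of $f_c$ and $f_d$.

Let $P_j$ be the projection of $\mathbb R^{NM}$ onto the block of node $j$. The terms that node $j$ adds at time $s$ are $H_s^\top KP_jH_s$ and $H_s^\top KP_jy_s$. They enter $D_{i,t}$ and $x_{i,t}$ with weight $Q^{t-s}_{i,j}$. Put $\Delta_k=\sum_j(NQ^k_{i,j}-1)P_j$. Since $\sum_jP_j=I$, we have

$$ND_{i,t}=A_t+B_t,\qquad Nx_{i,t}=C_t+F_t, \tag{6}$$

where

$$B_t=\sum_{s=1}^tH_s^\top K\Delta_{t-s}H_s,\qquad F_t=\sum_{s=1}^tH_s^\top K\Delta_{t-s}y_s. \tag{7}$$

Up to a factor $N$, this is the splitting used in [5]. Condition (3) says that $\Delta_k\to0$.

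## 4. ANALYSIS

We first prove the main theorem and then weaken its rank condition. The assumptions are:

1. The sequence $\{y_t\}$ is bounded.
2. The sequence $\{H_t\}$ is bounded, and each $H_t$ has full rank.
3. No subsequence of $\{H_t\}$ converges to a rank deficient matrix.

These are the assumptions of [5, Theorem 1], with the words "no subsequence" made explicit. Section 5 shows why they are needed.

**Theorem 1.** *Under Assumptions 1–3, $D_{i,t}$ is invertible for all large $t$, and*

$$\lim_{t\to\infty}(f_d-f_c)=0. \tag{8}$$

*Proof of Theorem 1:* Let $\kappa=\|K\|\sup_s\max(\|H_s\|^2,\|y_s\|^2)$. By (7),

$$\|B_t\|,\ \|F_t\|\ \le\ b_t:=\kappa\sum_{k=0}^{t-1}\|\Delta_k\|,$$

and $b_t=o(t)$ because $\Delta_k\to0$.

Whenever $\lambda_t>b_t$, the inequality $\|(A_t+B_t)z\|\ge(\lambda_t-b_t)\|z\|$, valid for all $z$, shows that $D_{i,t}$ is invertible. Subtracting $A_tf_c=C_t$ from $(A_t+B_t)f_d=C_t+F_t$ gives

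$$(A_t+B_t)(f_d-f_c)=F_t-B_tf_c, \tag{9}$$

and therefore

$$\|f_d-f_c\|\le\frac{b_t\,(1+\|f_c\|)}{\lambda_t-b_t}. \tag{10}$$

By Assumptions 2 and 3, the closure of $\{H_t\}$ is a compact set of full rank matrices. On it, $\lambda_{\min}(H^\top KH)$ has a minimum $\mu>0$. Thus $\lambda_t\ge\mu t$ and $\|f_c\|\le\|C_t\|/\lambda_t\le\kappa/\mu$. Since $b_t=o(t)$, the bound (10) applies for all large $t$, and its right side tends to zero. □

This completes the proof of the main theorem. We now drop Assumption 3, which was not used in deriving (10).

The proof in [5] uses its rank assumption in the form $\lambda_{\min}(H_t^\top KH_t)\not\to0$. This implies $\lambda_t\to\infty$, because $\lambda_t\ge\sum_{s\le t}\lambda_{\min}(H_s^\top KH_s)$. The next two theorems therefore start from $\lambda_t\to\infty$.

Both use the fact that the convergence in (3) is geometric. Indeed, with $J=1_N1_N^\top/N$, we have $QJ=JQ=J^2=J$, so $(Q-J)^k=Q^k-J\to0$. Some power of $Q-J$ thus has norm at most $1/2$. Hence there are $c>0$ and $\rho<1$ such that

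$$\|\Delta_k\|\le N\|Q^k-J\|\le c\rho^k. \tag{11}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\lambda_t\to\infty$. Then $D_{i,t}$ is invertible for all large $t$, and*

$$\|f_d-f_c\|=O\!\left(\frac{1+\|f_c\|}{\lambda_t}\right)=O\!\left(\frac{t^{1/2}}{\lambda_t^{3/2}}\right). \tag{12}$$

*In particular, (8) holds if $f_c$ is bounded or if $\lambda_t/t^{1/3}\to\infty$. Under Assumption 3, the difference is $O(1/t)$.*

*Proof:* By (11), $b_t$ is bounded, so (10) gives the first estimate. By the Cauchy–Schwarz inequality,

$$f_c^\top A_tf_c=\sum_{s=1}^t(H_sf_c)^\top Ky_s\le(f_c^\top A_tf_c)^{1/2}(\kappa t)^{1/2}.$$

Hence $\lambda_t\|f_c\|^2\le\kappa t$. Also $\lambda_t\le\kappa t$, so $1+\|f_c\|\le2(\kappa t/\lambda_t)^{1/2}$. This gives the second estimate. Under Assumption 3, we have $\lambda_t\ge\mu t$. □

In [5, Theorem 2], convergence with probability 1 is deduced from the result for bounded data. However, an i.i.d. nondegenerate Gaussian sequence is unbounded with probability 1, so a separate argument is needed.

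**Theorem 3.** *Let $\{H_t\}$ be deterministic and satisfy Assumption 2, and let $\lambda_t\to\infty$. Let the $w_t$ be independent Gaussian vectors with mean zero and covariance $\Sigma$. Then $D_{i,t}$ is invertible for all large $t$, and (8) holds with probability 1.*

The proof relies on a matrix inequality familiar from the analysis of recursive least squares.

**Lemma 1.** *If $P$ is positive definite and $P\preceq R$, then $R^{-1}(R-P)R^{-1}\preceq P^{-1}-R^{-1}$.*

*Proof:* The right side minus the left side equals $(P^{-1}-R^{-1})P(P^{-1}-R^{-1})$, which is positive semidefinite. □

*Proof of Theorem 3:* By (7) and (11), $B_t$ is bounded. Hence $A_t^{-1}B_t\to0$, and $D_{i,t}$ is eventually invertible. Let

$$e_t=f_c-\theta=A_t^{-1}\sum_{s=1}^tH_s^\top Kw_s,\qquad r_t=A_t^{-1}\sum_{s=1}^tH_s^\top K\Delta_{t-s}w_s.$$

Substituting (1) into (9) gives

$$(I+A_t^{-1}B_t)(f_d-f_c)=r_t-A_t^{-1}B_te_t.$$

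It suffices to show that, with probability 1, $e_t$ is bounded and $r_t\to0$. Put $a_t=\operatorname{tr}A_t^{-1}$, which is positive and nonincreasing.

The boundedness of $e_t$ is classical [8], and we recall the reason. For $s\le t$, we have $\mathrm E[e_se_t^\top]=A_t^{-1}$. Hence the jointly Gaussian increments $e_{t+1}-e_t$ are uncorrelated, and so independent. Also $\mathrm E\|e_{t+1}-e_t\|^2=a_t-a_{t+1}$, which is summable. By Kolmogorov's theorem, a series of independent zero-mean variables with summable variances converges with probability 1. Thus $e_t$ converges.

For $r_t$, the independence of the noises gives

$$\mathrm E\|r_t\|^2=\sum_{k=0}^{t-1}\left\|A_t^{-1}H_{t-k}^\top K\Delta_k\Sigma^{1/2}\right\|_F^2\le\|K\|\|\Sigma\|\sum_{k=0}^{t-1}\|\Delta_k\|^2p_{t,k},$$

where $p_{t,k}=\operatorname{tr}(A_t^{-1}H_{t-k}^\top KH_{t-k}A_t^{-1})$. For $t=k+1$, the relation $H_1^\top KH_1\preceq A_t$ gives $p_{t,k}\le a_1$. For $t\ge k+2$, we have $H_{t-k}^\top KH_{t-k}\preceq A_t-A_{t-k-1}$, so Lemma 1 gives $p_{t,k}\le a_{t-k-1}-a_t$. By telescoping, $\sum_{t>k}p_{t,k}\le(k+2)a_1$. Therefore, by (11),

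$$\mathrm E\sum_{t\ge1}\|r_t\|^2\le\|K\|\|\Sigma\|\,a_1\sum_{k\ge0}(k+2)\|\Delta_k\|^2<\infty,$$

and $r_t\to0$ with probability 1. □

## 5. EXAMPLE

Here we show that the rank assumption cannot be imposed on the whole sequence alone. Take two connected nodes, with $L=M=1$, $K=I$, $\theta=0$ and $Q=I-\Xi/2=J$. Let

$$y_t=w_t=\begin{bmatrix}1\\2\end{bmatrix},\qquad H_t=h_t\begin{bmatrix}2\\1\end{bmatrix},\qquad h_t=\begin{cases}1,&t\text{ a power of }2,\\ t^{-1/3},&\text{otherwise.}\end{cases}$$

The data are bounded, and every $H_{i,t}$ and $H_t$ has full rank. The sequence $H_t$ has no limit, and $H_t^\top KH_t=5$ infinitely often. Thus the hypotheses of [5, Theorem 1] hold, both literally and in the form used in its proof.

The powers of 2 contribute only $O(\log t)$ to the sums in (2), so

$$A_t=5\sum_{s\le t}h_s^2\sim15\,t^{1/3},\qquad C_t=4\sum_{s\le t}h_s\sim6\,t^{2/3}.$$

At node 1, $\Delta_0=\operatorname{diag}(1,-1)$ and $\Delta_k=0$ for $k\ge1$. Hence $B_t=3h_t^2$ and $F_t=0$. Along the powers of 2, (9) gives

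$$f_d-f_c=-\frac{3C_t}{A_t(A_t+3)}\longrightarrow-\frac{2}{25}.$$

So (8) fails. The argument in [5] shows that a factor multiplying $f_c$ in its Eq. (34) tends to zero, but it does not bound $f_c$, which here grows like $t^{1/3}$. Since $\lambda_t\sim15\,t^{1/3}$, the example also shows that the growth condition in Theorem 2 cannot be relaxed to $\liminf\lambda_t/t^{1/3}>0$.

## 6. CONCLUSION

For bounded data and full rank observation matrices with no rank deficient limit point, the theorem of [5] follows from one comparison. The local and centralized normal equations differ by $o(t)$, while the information grows linearly in $t$. If the rank condition is placed only on the whole sequence, the theorem is false. For bounded full rank observation matrices with $\lambda_t\to\infty$, its conclusion still holds for bounded observations when $f_c$ is bounded or $\lambda_t$ outgrows $t^{1/3}$. It also holds with probability 1 for Gaussian noise when those matrices are deterministic.
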